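# Simultaneous Min-d-Occur: Announcing All k Elements at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when an observer of an adversarial stream of sets can name, at a single moment, $k$ elements that will each appear $d$ more times. It is not enough that some $k$ elements appear often. Their appearances must also be interleaved, and we show that the number $m$ of rounds they complete together is the governing parameter. On $n\ge4k$ elements, the optimal failure probability is $\Theta(k\log(n/k)/m)$, and logarithmic amortized time per appearance suffices.

We then require the elements to form a path, a matching, or a member of any family with an $\alpha$-approximate optimization oracle. If some member lies in $D$ of the sets, polynomially many oracle calls give failure probability $O(\alpha kd\log n/D)$. We prove a matching query lower bound. Requiring the elements to reappear in the same set makes the problem NP-hard.

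## 1 Introduction

Let $E$ be a set of $n$ elements whose subsets $S^1,\dots,S^\Delta$ arrive one at a time. Jain and Galhotra (2014) introduced the *min-d-occur* problem of selecting $k$ elements that each appear $d$ more times. Assuming that some $k$ elements appear $D$ times each, they state a failure probability of $O(kd\log n/D+1/n)$.

Their definition counts future appearances from one common time $\tau$. Their algorithm, however, selects the elements at different times, and its analysis counts from each element's own selection. The first element may therefore be exhausted before the last is named. This matters whenever the elements are needed together, as with the machines of a parallel job or the links of a route. We ask what it takes to announce all of them at once.

Let $\mathcal F$ be a family of nonempty subsets of $E$, each of size at most $k$. We call them *members*. The original problem has all $k$-subsets as members.

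**Definition 1. Simultaneous min-d-occur.** *After reading $S^1,\dots,S^\tau$, for a time $\tau\ge0$ of its choice, an algorithm announces a set $A$. It succeeds if $A\in\mathcal F$ and each element of $A$ lies in at least $d$ of $S^{\tau+1},\dots,S^\Delta$. Making no announcement is a failure. The stream is fixed before the algorithm tosses its coins.*

The assumption of Jain and Galhotra is too weak for this task. Already for $k=2$, the best success probability tends to zero with $n$, however large $D$ is. We use the following assumptions instead.

**Definition 2. Persistent and frequent streams.** *A round for $A$ is a time interval in which every element of $A$ appears at least $d$ times. A stream is $m$-persistent if some member has $m$ disjoint rounds. It is $D$-frequent if some member is contained in $D$ of its sets.*

The algorithm knows $m$ or $D$, but neither the member nor its rounds. A $D$-frequent stream is $\lfloor D/d\rfloor$-persistent. We assume $n\ge2$, $k\le n$ and $d\le D$.

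A general family is accessed through an *$\alpha$-oracle*, where $1\le\alpha\le k$. Given nonnegative weights $y$, it returns a member whose weight $y(A)=\sum_{e\in A}y_e$ is at most $\alpha$ times the minimum. Paths, spanning trees and perfect matchings have efficient oracles with $\alpha=1$.

**Contributions.** All probability bounds below are capped at a constant.

1. *Rounds are necessary.* Even if we know the exact order in which some $k$ elements appear, reliable prediction requires that order to contain $\Omega(\log(n/k))$ rounds (Theorem 4).
2. *Rounds are sufficient.* For $k$-subsets, failure probability $O(k\log(2n/k)/m)$ is achievable in $O(\log(2n/k))$ amortized time per appearance. This is optimal for $n\ge4k$ (Theorems 1 and 5).
3. *The approximation ratio is the price of efficiency.* For every family, polynomially many calls give failure probability $O(\alpha kd\log(3n/k)/D)$ on frequent streams (Theorem 2). For $n\ge(4k)^4$, no algorithm making $n^{O(1)}$ calls improves this order for all families (Theorem 6). Persistent streams cost at most a further factor $O(\log 2k)$ (Theorem 3).
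4. *Joint reappearance is intractable.* Announcing a member that lies in a single later set is NP-hard, even with an exact oracle (Theorem 7).

## 2 Related Work

Awerbuch et al. (1996) studied the selection of one element, and Jain and Galhotra (2014) adapted their method. The best prior route to Definition 1 that we know is to run that method with each member treated as one element. Its guarantee depends on $\log|\mathcal F|$, but it keeps a counter for every member, which is $\binom nk$ counters for $k$-subsets. On frequent streams it even predicts joint reappearance, so Theorem 7 rules out a general polynomial-time implementation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Our algorithms keep state only for individual elements.

Buchbinder et al. (2012) extend the coverage problem of Awerbuch et al. to matroid constraints. They add elements over time and obtain a polylogarithmic competitive ratio for expected reward. Kale et al. (2016) study online learning of paths, trees and $k$-subsets when an adversary controls which elements are available. They show that low regret is as hard as learning DNF formulas. We know of no earlier efficient algorithm or query lower bound for a simultaneous announcement.

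Several of our tools are borrowed. Raising capacities on bottlenecks is the congestion balancing of Bernstein et al. (2020), developed for graphs under deletions. The potential in Lemma 5 is of the kind used by Littlestone (1988) and Alon et al. (2009). Lemma 4 is the packing method of Garg and Könemann (2007), and Section 5 uses the exponential prices of Awerbuch et al. (1993). Hiding a sequence of layers from an oracle, as we do in Theorem 6, goes back at least to Karp et al. (1988).

## 3 Algorithms

Each algorithm is a deterministic rule that places *bets*. A bet consists of a member and a positive mass. The masses are laid end to end on the real line, starting at zero, and the rule halts as soon as their total reaches 1. The only random choice is a uniform $U\in[0,1)$. When a bet covers $U$, its member is announced.

Every $d$-th appearance of an element is called *marked*. In a round for $A$, each element of $A$ has a marked appearance. Running times count arithmetic operations and oracle calls.

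Algorithm 1 handles $k$-subsets. It collects recently seen elements in buffers and bets whenever a buffer fills. Elements earn access to larger bets by taking part in smaller ones.

**Algorithm 1** Announcing a $k$-subset of a persistent stream

```
L ← ⌈log₂(n/k)⌉ + 1;  T ← ⌊m/(2L)⌋;  b_j ← 2^j k/(nT)
all levels and counters start at 0; all buffers B_j start empty
for each marked appearance of an element e, in stream order:
    for j = 0 to level(e):
        B_j ← B_j ∪ {e}
        if |B_j| = k:
            bet b_j on B_j
            for each f in B_j with level(f) = j:
                count(f) ← count(f) + 1
                if count(f) = T: level(f) ← j + 1; count(f) ← 0
            B_j ← ∅
```

For a general family, each element has a *capacity* $w_e$ that limits the mass bet on it. To *raise $e$ by $y\in[0,1]$* means to multiply $w_e$ by $1+\eta y$.

Algorithm 2 uses a procedure Pack$(S,w)$, constructed in Lemma 4. It returns bets of total mass $\nu$ on members inside $S$, together with a vector $y\in[0,1]^S$, such that:

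- **(P1)** the bets containing $e$ have total mass at most $w_e$;
- **(P2)** $y(A)\ge1$ for every member $A\subseteq S$;
- **(P3)** $\sum_{e\in S}w_ey_e\le5\alpha\nu$.

**Algorithm 2** Announcing a member of a frequent stream

```
η ← 2k ln(3n/k)/D;  a ← 5αη/n;  w_e ← a for all e
for t = 1 to Δ:
    if S^t contains a member:
        run Pack(S^t, w) and place its bets
        raise each e in S^t by y_e
```

To test whether $S$ contains a member, call the oracle with weight 0 on $S$ and weight 1 elsewhere.

## 4 Analysis

For each rule we show that the total mass reaches 1 and that little of it is lost. Let $t_e$ be the time of the $d$-th last appearance of $e$, or 0 if $e$ appears fewer than $d$ times. Let $X_e$ be the mass of the bets that contain $e$ and are placed at times $t\ge t_e$.

**Lemma 1.** *If the total mass reaches 1, the failure probability is at most $\sum_eX_e$.*

*Proof.* Some bet covers $U$. If it is placed at time $t$ and fails, then one of its elements $e$ appears fewer than $d$ times after $t$, so $t\ge t_e$. Each bet covers $U$ with probability at most its mass. □

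### 4.1 Subsets of size k

Assume $T\ge1$, since otherwise Theorem 1 is vacuous.

**Lemma 2.** *On an $m$-persistent stream, the total mass in Algorithm 1 reaches 1.*

*Proof.* Suppose not, and let $A$ be a member with $m$ disjoint rounds. Consider a round at whose start every element of $A$ has level at least $j$. All $k$ of them are inserted into $B_j$ during the round, so $B_j$ fills at least once. The same holds in every later round. Thus an element inserted in one round takes part in a bet from $B_j$ by the end of the next.

Each element of $A$ still at level $j$ therefore increases its counter in every two consecutive rounds. After $2T$ rounds, all have level at least $j+1$. After $2TL\le m$ rounds, all have level at least $L$. This requires $T$ bets from $B_{L-1}$, whose total mass is $2^{L-1}k/n\ge1$, a contradiction. □

**Lemma 3.** *In Algorithm 1, $\sum_eX_e\le6k/T$.*

*Proof.* From time $t_e$ on, $e$ has at most one marked appearance. It then takes part in at most two bets from each buffer: one through that appearance and one through an earlier insertion. If $N_j$ elements ever reach level $j$, it follows that $\sum_eX_e\le2\sum_jN_jb_j$.

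Let $G_j$ be the mass bet from $B_j$, excluding the bet that halts the rule. Then $\sum_jG_j<1$. A bet increases at most $k$ counters, so $N_{j+1}T\le kG_j/b_j$. Hence $N_{j+1}b_{j+1}\le2kG_j/T$. Since $N_0b_0=k/T$, we get $\sum_jN_jb_j\le3k/T$. □

**Theorem 1.** *For $k$-subsets and $m$-persistent streams, Algorithm 1 fails with probability at most*
$$\frac{24k\,(\lceil\log_2(n/k)\rceil+1)}{m}.$$
*It takes $O(\log(2n/k))$ amortized time per appearance.*

*Proof.* Combine Lemmas 1–3 with $T\ge m/(4L)$. The rule halts before any element reaches level $L$, so an appearance causes at most $L$ insertions. The cost of emptying a buffer is charged to its $k$ insertions. □

### 4.2 General families

**Lemma 4.** *If $S$ contains a member and all capacities are positive, Pack$(S,w)$ can be implemented with $O(n\log n)$ oracle calls.*

*Proof.* Start with $u_e=1$ for $e\in S$, and write $\Phi=\sum_{e\in S}u_e$. While $\Phi<n^2$, do the following.

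1. Call the oracle with weights $\ell_e=u_e/w_e$ on $S$ and weights larger than $\alpha\ell(S)$ elsewhere. It returns a member $A\subseteq S$.
2. Record $A$ with mass $b=\min_{e\in A}w_e$.
3. Multiply $u_e$ by $1+b/w_e$ for each $e\in A$.

Always $u_e<2n^2\le n^3$. Each iteration doubles some $u_e$, so there are at most $3n\log_2n$ iterations. Since $1+x\ge2^x$ on $[0,1]$, the recorded mass containing $e$ is at most $3w_e\log_2n$. Dividing all masses by $3\log_2n$ gives bets satisfying (P1).

Let $\beta$ be the least value of $\Phi/\ell(A)$ over the iterations, measured before step 3. An iteration increases $\Phi$ by $b\,\ell(A)\le b\Phi/\beta$. As $\Phi$ grows from at most $n$ to at least $n^2$, the recorded mass is at least $\beta\ln n$. Thus $\nu\ge(\beta\ln2)/3\ge\beta/5$.

At an iteration attaining $\beta$, put $y_e=\min\{1,\alpha\ell_e/\ell(A)\}$. Every member has $\ell$-weight at least $\ell(A)/\alpha$, which gives (P2). Finally, $\sum_{e\in S}w_ey_e\le\alpha\beta\le5\alpha\nu$, which is (P3). □

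**Lemma 5.** *Let $\eta=2k\ln(3n/k)/R\le1$, and let every capacity start at $a$. Suppose the total capacity stays at most $2na$. Then the amounts by which the elements of any one member are raised sum to less than $R$.*

*Proof.* Let this sum be $Y$ for the member $A$. We use $\ln(1+x)\ge x/2$ on $[0,1]$, concavity of the logarithm, and the fact that $x\ln(3n/x)$ increases on $(0,n]$. These give
$$\frac{\eta Y}{2}\le\sum_{e\in A}\ln\frac{w_e}{a}\le|A|\ln\frac{2n}{|A|}<k\ln\frac{3n}{k}=\frac{\eta R}{2}.\qquad\square$$

**Theorem 2.** *For every family and every $D$-frequent stream, Algorithm 2 fails with probability at most*
$$\frac{20\,\alpha kd\ln(3n/k)}{D}.$$
*It makes $O(n\log n)$ oracle calls per set.*

*Proof.* We may assume $\eta\le1$. Capacities are raised only while the mass $G$ bet so far is below 1. By (P3), their total is at most $na+5\alpha\eta G<2na$.

If the rule never halted, (P2) would raise the frequent member by a total of at least $D$. This contradicts Lemma 5 with $R=D$, so the mass reaches 1.

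A bet at time $t$ contains $e$ only if $e\in S^t$, and there are at most $d$ such times $t\ge t_e$. By (P1), $X_e$ is at most $d$ times the final capacity of $e$. Lemma 1 now bounds the failure probability by $2dna=10\alpha\eta d$. □

## 5 Unknown Window Approach

If the rounds of a persistent stream are known in advance, Theorem 2 applies directly. Replace each round by the set of elements that appear at least $d$ times in it, and run Algorithm 2 with parameters $d=1$ and $D=m$.

With unknown rounds, we do not know when to solve the packing problem. Algorithm 3 therefore packs continuously. An element's *price* $y_e=(u_e-1)/k$ grows as mass is bet on it. At its next marked appearance, the price is converted into capacity and reset.

**Algorithm 3** Announcing a member of a persistent stream

```
η ← 2k ln(3n/k)/m;  a ← 2αη/n;  w_e ← a and u_e ← 1 for all e
for t = 0 to Δ:
    for each e with a marked appearance at time t:
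        raise e by min{1, y_e};  u_e ← 1
    while the oracle, called on y, returns A with y(A) < α:
        b ← min{w_e : e in A};  bet b on A
        u_e ← u_e (1 + b/w_e) for each e in A
```

**Theorem 3.** *For every family and every $m$-persistent stream, Algorithm 3 fails with probability at most*
$$\frac{32\,\alpha k\log_2(2k)\ln(3n/k)}{m}.$$
*It makes $O(n\Delta\log2k)$ oracle calls.*

*Proof.* Assume $\eta\le1$. Just before a bet on $A$, we have $u(A)<\alpha k+k\le2\alpha k$. Hence always $u_e<4\alpha k\le4k^2$.

The resets of $e$ divide the run into *periods*, during each of which $w_e$ is constant. As in Lemma 4, the mass bet on $e$ in one period is at most $2w_e\log_2(2k)$. Also, $u_e$ doubles at most $2\log_2(2k)$ times per period. Every bet doubles some $u_e$, which gives the bound on calls.

Consider the potential $\Psi=\sum_ew_e(1+\eta y_e)$, initially $na$. A raise followed by its reset does not increase $\Psi$. A bet of mass $b$ increases it by $\eta b\,u(A)/k\le2\alpha\eta b$. Capacities change only while the total mass is below 1, so their sum stays below $na+2\alpha\eta=2na$.

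Suppose the rule never halts, and let $A^*$ have $m$ disjoint rounds. At the end of every time step, the oracle's guarantee gives $y(A^*)\ge1$. In particular this holds just before each round. Every $e\in A^*$ has a marked appearance in that round, and its price does not fall before the first one. The elements of $A^*$ are therefore raised by a total of at least 1 in each round. This contradicts Lemma 5 with $R=m$.

Finally, $e$ has at most one marked appearance after $t_e$, and resets at time $t_e$ precede the bets at that time. So the bets counted in $X_e$ lie in at most two periods. Lemma 1 bounds the failure probability by $4\log_2(2k)\cdot2na=16\alpha\eta\log_2(2k)$. □

## 6 Lower Bounds

All bounds in this section hold even when $\Delta$ is known.

### 6.1 Rounds are necessary

A *pattern* $P$ is a finite sequence of nonempty subsets of $\{1,\dots,k\}$. A stream *contains* $P$ if its restriction to some $k$ elements is a relabelled copy of $P$, once empty sets are dropped.

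**Theorem 4.** *Let $m$ be the largest number of disjoint rounds for $\{1,\dots,k\}$ in $P$, and let $N=\lfloor n/k\rfloor$. On some stream containing $P$, any given algorithm for $k$-subsets succeeds with probability at most*
$$N^{-1/(2m+2)}+e^{-\sqrt N}.$$

*Proof.* Put $p_0=0$, and let $p_i$ be the first position for which $(p_{i-1},p_i]$ is a round. This greedy procedure yields exactly $p_1,\dots,p_m$. Prepend an empty set to $P$ and cut just before each $p_i$, obtaining nonempty sequences $P_0,\dots,P_m$. Once the first set of any $P_i$ has been read, the rest of $P_i$ contains no round.

Take $N$ disjoint groups of $k$ elements. In phase $i=0,\dots,m$, the groups take turns. Just before its turn, a live group survives a coin toss with probability $q=N^{-1/(2m+2)}$, and otherwise dies permanently. A live group then plays $P_i$ on its own elements. A dead group plays equally many empty sets.

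Suppose $A$ is announced. If $A$ is the group whose turn includes the last set read, the rest of that turn does not suffice for success. Otherwise $A$ contains an element that cannot appear before some new turn begins. In either case, success requires a group determined at the time of the announcement to survive a coin not yet tossed. The success probability is thus at most $q$.

The stream contains $P$ if some group survives every coin. This fails with probability $(1-N^{-1/2})^N\le e^{-\sqrt N}$, and averaging proves the claim. □

For $k\ge2$, let $P$ consist of $D$ copies of $\{1\}$, then $D$ copies of $\{2\}$, and so on. A stream containing $P$ satisfies the assumption of Jain and Galhotra, but $m=1$. Under that assumption alone, the success probability is therefore at most $N^{-1/4}+e^{-\sqrt N}$ for every $D$.

### 6.2 The failure probability and the oracle

Let $\mathcal F$ be a possibly random family. A *$K$-chain* for it is a random sequence $V_0\supseteq\dots\supseteq V_K$ such that $V_K$ contains a member and, for all $i<K$ and all $A$ with $|A|\le k$,
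$$\Pr[A\in\mathcal F\text{ and }A\subseteq V_{i+1}\mid V_0,\dots,V_i]\le4/5.\tag{1}$$

A chain defines a $D$-frequent stream of $r=\lceil D/d\rceil$ blocks. An index $i$ starts at 0. Before each block we toss an independent coin with heads probability $\theta=\min\{1,K/(2r)\}$. On heads, $i$ increases by one unless it already equals $K$. The block then consists of $d$ copies of $V_i$. The stream has length less than $2D$.

An *imitation* of the oracle is a rule that answers calls using only $V_0,\dots,V_i$, where $i$ is the current index.

**Lemma 6.** *Suppose that, when an algorithm is run with some imitation, all answers agree with the true oracle with probability at least $19/20$. Then, with the true oracle, it fails with probability at least $\frac1{20}\min\{1,Kd/(4D)\}$.*

*Proof.* An announcement made after the last block begins always fails. We may therefore assume that the algorithm announces some set $A$ before then.

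Run it with the imitation, and let $I$ be the index at the announcement. The expected number of heads is at most $K/2$, so $\Pr[I<K]\ge1/2$. The run depends on the chain and the family only through $V_0,\dots,V_I$. By (1), with probability at least $1/10$ we have $I<K$ and $A$ is not a member inside $V_{I+1}$. With probability at least $1/20$, this holds and the run also agrees with the true run.

The next coin is independent of that event. If it is heads, all later blocks lie inside $V_{I+1}$. At most $d-1$ sets remain in the current block, so the announcement fails. The failure probability is at least $\theta/20$, and $r\le2D/d$. □

We build chains from the following step. An *$h$-cull* of a set $X$ with $|X|\ge2h$ deletes a uniformly random subset of size $\lceil|X|/(4h)\rceil$.

- A fixed $h$-subset survives with probability at most $(1-\frac1{4h})^h\le e^{-1/4}<4/5$.
- At most $|X|/(2h)$ elements are deleted. The remaining fraction is therefore at least $\max\{1/2,e^{-1/h}\}$.

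Let $2h\le M\le|X|$, and cull until fewer than $M$ elements remain. The number of culls is deterministic and at least $h\ln(|X|/M)$. At least $M/2$ elements are left.

**Theorem 5.** *For $k$-subsets with $n\ge4k$, every algorithm fails on some $D$-frequent stream with probability at least $\frac1{20}\min\{1,kd\ln(n/k)/(8D)\}$.*

*Proof.* Cull $E$ with $h=k$ and $M=2k$. This gives a chain with $K\ge k\ln(n/2k)\ge\frac k2\ln(n/k)$. The family is fixed, so its oracle can be imitated exactly. Apply Lemma 6. □

Taking $D=md$ gives the matching bound for Theorem 1.

An approximate oracle allows a much longer chain. We arrange about $\alpha$ copies of the last construction so that each stays hidden until the previous one is exhausted.

**Theorem 6.** *Let $k\ge2$, $n\ge(4k)^4$ and $1\le\alpha\le k$. Suppose an algorithm makes at most $n^{k/(8\alpha)}/20$ oracle calls in total. Then for some family, some $\alpha$-oracle and some $D$-frequent stream of length less than $2D$, it fails with probability at least*
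$$\frac1{20}\min\left\{1,\frac{\alpha kd\ln n}{288D}\right\}.$$

*Proof.* Put $h=\lfloor k/2\rfloor\ge k/3$ and $z=\lceil k/\alpha\rceil\le2k/\alpha$. If $z<h$, let $s=1+\lfloor k/(2z)\rfloor\ge\alpha/4$. Otherwise $\alpha\le6$, and we let $s=1$. In both cases $\alpha/6\le s\le k$. Choose disjoint parts $E_1,\dots,E_s$, each of size $\lfloor n/s\rfloor\ge n^{3/4}$.

*The chain.* Start with $V_0=E_1\cup\dots\cup E_s$. In stage $j=1,\dots,s$, apply $h$-culls to the surviving portion $X$ of $E_j$ until $|X|<\sqrt n$. If $j<s$, end the stage with one further step that replaces $X$ by a uniformly random $z$-subset $Z_j$. The number of steps is
$$K\ge\frac{sh\ln n}{4}\ge\frac{\alpha k\ln n}{72}.$$
Throughout stage $j<s$, we have $|X|\ge\sqrt n/2$. By symmetry, $Z_j$ is a uniform $z$-subset of the current $X$, given the chain so far.

*The family.* The members of *type $j$* are the sets
$$Z_1\cup\dots\cup Z_{j-1}\cup C,\qquad C\subseteq E_j,\quad|C|=h.$$
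Each has size at most $(s-1)z+h\le k$. The final set $V_K$ contains a member of type $s$.

To check (1) for a step of stage $j$, let $E_l$ be the last part that $A$ meets. If $A$ is a member, its type is $l$.

- If $l<j$, then $A$ needs $h$ elements of $E_l$, but only $z<h$ remain.
- If $l=j$, its $h$ elements in $E_j$ survive a cull with probability at most $4/5$. They cannot all survive the step to $Z_j$.
- If $l>j$, then $A$ must contain $Z_j$. This has probability at most $k/|X|\le2k/\sqrt n<4/5$.

*The oracle.* Break all ties in a fixed order. Given weights $y$, let $C_j$ be the $h$ lightest elements of $E_j$. Then $A_j=Z_1\cup\dots\cup Z_{j-1}\cup C_j$ is a lightest member of type $j$. Call $j$ *good* if $j=s$ or at least half of $Z_j$ lies outside $C_j$. The oracle finds the least good $j$ and returns the lightest of $A_1,\dots,A_j$.

This answer is optimal among members of type at most $j$. If $j<s$, each element of $Z_j\setminus C_j$ weighs at least $y(C_j)/h$, so
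$$y(Z_j)\ge\frac z{2h}\,y(C_j)\ge\frac{y(C_j)}{\alpha}.$$
Every member of higher type contains $Z_1\cup\dots\cup Z_j$, and so weighs at least $y(A_j)/\alpha$. This is therefore an $\alpha$-oracle.

*The imitation.* During stage $j$, use the same rule but declare $j$ good. This needs only $Z_1,\dots,Z_{j-1}$, which the chain has revealed. From stage $s$ on, the imitation is exact. In stage $j<s$, it can err only if more than half of $Z_j$ lies in $C_j$.

Given the imitated run up to a call, $C_j$ is fixed and $Z_j$ is uniform in $X$. Order $Z_j$ at random and take a union bound over sets of $\lceil z/2\rceil$ positions. The call errs with probability at most
$$2^z\left(\frac{2h}{\sqrt n}\right)^{z/2}\le\left(\frac{4k}{\sqrt n}\right)^{z/2}\le n^{-z/8}\le n^{-k/(8\alpha)}.$$
All calls thus agree with probability at least $19/20$. Apply Lemma 6, and fix the family and the stream by averaging. □

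Consider now an algorithm making at most $n^c$ calls, for a constant $c$. An $\alpha'$-oracle is also an $\alpha$-oracle when $\alpha'\le\alpha$. Apply Theorem 6 with $\alpha'=\min\{\alpha,k/(8c+8)\}$, or Theorem 5 if this number is below 1. The failure probability is $\Omega_c(\min\{1,\alpha kd\log n/D\})$, matching Theorem 2.

The two theorems also determine the trade-off between work and reliability when the family is known only through *containment queries*, which ask whether a given set contains a member.

**Corollary 1.** *Let $n\ge(4k)^4$, and let $z$ be an integer with $1\le z\le k$. On $D$-frequent streams, $n^{O(z)}$ containment queries per set suffice for failure probability*
$$O\left(\frac{k^2d\log n}{zD}\right).$$
*Every algorithm making at most $n^z/20$ such queries in total has worst-case failure probability $\Omega(\min\{1,k^2d\log n/(zD)\})$.*

*Proof.* For the upper bound we build a $(k/z)$-oracle. Given $y$ and $H\subseteq E$ with $|H|<z$, let $S_H=H$. If $|H|=z$, let $S_H$ consist of $H$ and every element no heavier than the lightest element of $H$. Among the sets $S_H$ that contain a member, choose one minimizing $y(H)$. With $n$ more queries, shrink it to a minimal set containing a member. That set is itself a member.

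Its weight is at most $y(H)+(k-z)y(H)/z=(k/z)y(H)$. One candidate for $H$ consists of the $z$ heaviest elements of an optimal member, or all its elements if it has fewer. So $y(H)$ is at most the optimum, and Theorem 2 applies.

For the lower bound, one oracle call answers a containment query. Use Theorem 6 with $\alpha=k/(8z)$ if $z\le k/8$, and Theorem 5 otherwise. □

### 6.3 Reappearing in the same set

Split $n=2k$ elements into $k$ pairs, and let the members be the sets with one element from each pair. These are the paths through $k$ consecutive pairs of parallel edges, and an exact oracle is immediate.

We use the following consequence of Håstad (2001). For CNF formulas with three distinct variables per clause, it is NP-hard to distinguish satisfiable formulas from those in which every assignment satisfies at most $8/9$ of the clauses.

**Theorem 7.** *Fix an integer $c\ge1$ and let $D=n^c$. Suppose that, for this family, an algorithm runs in time polynomial in $n$ and $\Delta$. Suppose also that on every $D$-frequent stream, with probability at least $1/2$, it announces a member contained in a single later set. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

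*Proof.* Given a formula on $k$ variables, identify elements with literals and members with assignments. Generate a random set as follows. Draw $p$ clauses independently and uniformly. For each, draw one of its seven satisfying local assignments uniformly. Keep the literals that none of these choices falsifies. An assignment satisfying a fraction $v$ of the clauses lies in this set with probability $(v/7)^p$.

Choose $p=O(\log 2D)$ with $4D(8/9)^p\le1/8$. Run the algorithm, within its time bound, on $\Delta=4D\cdot7^p$ independent sets. This length is polynomial. Accept if it announces a member contained in a later set.

A satisfying assignment lies in a binomial number of the sets, with mean $4D$. By Chebyshev's inequality, the stream is then $D$-frequent with probability at least $1/2$. So we accept a satisfiable formula with probability at least $1/4$.

In the other case, the later sets are independent of the announcement. We accept with probability at most $4D(8/9)^p\le1/8$. Repetition separates the two cases. □

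## 7 Discussion

A simultaneous announcement requires interleaving, which individual frequencies do not measure. Given enough rounds, it can be made reliably without tracking individual members. For $k$-subsets we have determined the optimal order of the failure probability. For general families on frequent streams of polynomial length, we have also determined its dependence on the quality of the oracle and the number of queries, provided $n\ge(4k)^4$.

One gap remains. For general families with unknown rounds, Theorem 3 exceeds the lower bound by a factor of order $\log k$. Theorem 1 avoids this factor for $k$-subsets, and we do not know whether an efficient algorithm can avoid it for every family.
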